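\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A conditional limit theorem for sums of dependent log-concave variables under extreme deviation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $(X_1,\dots,X_n)$ have a log-concave joint density and sum $S_n$, and let $a$ be any interior point of the support of $S_n/n$. Independence is not assumed. We condition on $(S_n=na)$, or on $(S_n>na)$ with $na\ge ES_n$. The squared variation distances between the conditional and tilted laws of the $X_i$ are shown to add up to at most $C\lambda$, where $\lambda$ is the largest eigenvalue of the tilted correlation matrix. For exchangeable summands the distance on a block of length $k$ is at most $Ck\sqrt{\lambda/n}$. Under the point condition both bounds are optimal in the worst case, and exchangeable summands obey the Gibbs principle for fixed $k$ if and only if their tilted correlation tends to $0$. The universal constant $C$ relies on the recent proof of the Kannan--Lov\'asz--Simonovits conjecture; with earlier published bounds, $\lambda$ becomes $\lambda\log n$. The variation norm theorem of Broniatowski and Cao for i.i.d.\ summands follows, without its growth condition.
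\end{abstract}

\section{Introduction}

Consider real random variables $X_1,\dots,X_n$ with joint law $P$ and sum $S_n$. The Gibbs conditional principle says that, given $(S_n=na)$ or $(S_n>na)$, a few summands behave as they do under the tilted law
\[
d\Pi^a=\frac{e^{tS_n}}{Ee^{tS_n}}\,dP,
\]
with $t$ chosen so that $S_n$ has mean $na$ under $\Pi^a$. The conditioning event is an extreme deviation when $a=a_n\to\infty$. This paper studies the principle at all levels $a$, for summands which need not be independent.

For i.i.d.\ summands and fixed $a$ the principle is classical; see Csisz\'ar \cite{Cs}. Diaconis and Freedman \cite{DF} found that the variation distance on $k$ summands is of order $k/n$, uniformly over exponential families which satisfy uniform moment and smoothness conditions.

Extreme deviations were taken up by Broniatowski and Cao \cite{BC}. Their summands are i.i.d.\ with a bounded density $e^{-g+q}$ on $\R_+$. The derivative $g'$ belongs to a class of smooth regularly or rapidly varying functions, and $q$ tends to $0$ at a prescribed rate. Their main result \cite[Theorem 5.4]{BC} is that the conditional and tilted laws of $X_1$ merge in variation norm, provided that $\psi(t)^2/\sqrt{n\psi'(t)}\to0$, where $\psi$ is the inverse of $g'$. Biret, Broniatowski and Cao \cite{BBC} work under $a_n=o(s\sqrt n)$, with $s^2$ the tilted variance, and give a corrected approximation when $a_n$ is of order $s\sqrt n$. Cator and Ferrari \cite{CF} treat independent log-concave integer variables with different laws, at a fixed tilting parameter.

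Results for dependent summands have relied on a particular structure, such as a Markov chain \cite{MN} or a lattice system \cite{DSZ}. The closest to our question is that of Kwon, Lee and Menz \cite{KLM}. It compares expectations of smooth observables, uniformly in $a$, for one-dimensional lattice systems with a quadratic interaction of finite range.

Our only structural assumption is that the joint density is log-concave. Let $\lambda(a)$ be the largest eigenvalue of the correlation matrix of the summands under $\Pi^a$. We prove that, for all $n$ and all admissible $a$,
\begin{equation}\label{main}
\sum_{i=1}^n\big\|P(X_i\in\cdot\mid S_n=na)-\Pi^a(X_i\in\cdot)\big\|^2\le C\lambda(a).
\end{equation}
The same bound holds under exceedance of a level above the mean, and there is a version for blocks of fixed length (Theorem \ref{T1}). No mixing, stationarity or smoothness is required, and the level enters only through second moments. In particular the principle holds for most summands whenever $\lambda(a_n)=o(n)$.

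For exchangeable summands we obtain the bound $Ck\sqrt{\lambda(a)/n}$ for blocks of any length $k$. Under the point condition we also obtain a necessary and sufficient condition for the principle with fixed $k$ (Theorem \ref{T2}). Dependence changes the picture in two ways. Even when $\lambda$ is bounded, the principle can fail for $k$ of order $\sqrt n$. Moreover a growth condition on $a_n$ can be necessary, and we find the exact one in a mean field model.

The factor $e^q$ of \cite{BC} destroys log-concavity, and we allow it only for independent summands. Corollary \ref{iid} derives the theorem of \cite{BC} from ours, for every $a_n\to\infty$. That corollary could also be reached through uniform local limit theorems in the manner of \cite{DF}. The new content of this paper is the dependent case, where the sum need not even be asymptotically normal.

Section 2 fixes the setting and gives examples. Section 3 states integration by parts inequalities, whose proofs are in the Appendix. Section 4 follows the conditional law as the level moves. The conditional principles are proved in Section 5.

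Edgeworth expansions are replaced by tools from convex geometry: needle decompositions \cite{Kneedle} and the Poincar\'e inequality for log-concave laws \cite{BKL,Klog}. The duality argument based on Bochner's formula comes from \cite{Kunc,BK}, and the use of the second derivative of a marginal comes from \cite{BBN}. Localization was used for integration by parts bounds by Kosov \cite{Ko}, in the study of polynomial images. For typical marginals of log-concave laws without conditioning, see Arnese and Lacker \cite{AL}.

\section{Notation and hypotheses}

Except in Section \ref{secindep}, $n\ge2$ and the law $P$ of $X=(X_1,\dots,X_n)$ has a log-concave density on $\R^n$. The level $a$ lies in the interior of the support of $S_n/n$. An integrable log-concave function decays exponentially, so $Ee^{tS_n}$ is finite on an open interval. Hence there is a unique $t$ for which $S_n$ has tilted mean $na$ \cite[Chapter 9]{BN}. The law $\Pi^a$ is log-concave, and $t\ge0$ exactly when $na\ge ES_n$.

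We write $P_a$ for the law of $X$ given $(S_n=na)$, obtained by restricting the density to this hyperplane and normalizing. \emph{The symbol $Q_a$ stands either for $P_a$ or, when $na\ge ES_n$, for $P(\cdot\mid S_n>na)$.}

The variation norm is $\|\nu-\nu'\|=\sup_{|f|\le1}\int f\,d(\nu-\nu')$, and the supremum may be restricted to $f\in C_c^\infty$. For $B\subset\{1,\dots,n\}$, $\|\nu-\nu'\|_B$ is the distance between the two laws of $X_B=(X_i)_{i\in B}$. We put $[k]=\{1,\dots,k\}$.

For a family $\mathcal B=(B_1,\dots,B_m)$ of non-empty blocks, let $\lambda(a,\mathcal B)\ge1$ be the least number such that, under $\Pi^a$,
\begin{equation}\label{lambda}
\Var\Big(\sum_j\theta_j\cdot X_{B_j}\Big)\le\lambda(a,\mathcal B)\sum_j\Var(\theta_j\cdot X_{B_j})
\qquad\text{for all }\theta_j\in\R^{B_j}.
\end{equation}
For the $n$ singletons this is the eigenvalue $\lambda(a)$ of the Introduction.

\subsection{Facts on log-concave laws}

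The letters $c,C$ denote positive constants which may change from line to line. They are universal unless otherwise indicated. A law is \emph{isotropic} if it is centered with identity covariance. We call it \emph{smooth} if it has a positive $C^\infty$ log-concave density on a relatively open convex subset of an affine subspace of $\R^n$. Affine images and convolutions of log-concave laws are log-concave. We use five further results.

\medskip\noindent\textbf{(F1)} For each $d$ there are $c_d,C_d>0$ such that every isotropic log-concave density $\rho$ on $\R^d$ satisfies
\[
c_d\mathbf 1_{\{|x|\le c_d\}}\le\rho(x)\le C_de^{-c_d|x|}.
\]
See \cite[Theorem 5.14]{LV}; the exponential decay follows from the bounds there by log-concavity. Recall also that a density on $\R$ bounded by $K$ has variance at least $1/(12K^2)$.

\medskip\noindent\textbf{(F2)} There is $\kappa\ge1$ such that, for every log-concave law $\nu$ on an affine subspace of $\R^n$ and every Lipschitz function $u$,
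\[
\Var_\nu u\le\kappa\,\|\Cov\nu\|_{op}\,E_\nu|\nabla u|^2 .
\]
One may take for $\kappa$ a universal constant. This is the Kannan--Lov\'asz--Simonovits conjecture, proved in \cite[Theorem 1.1]{BKL}; see also \cite{SZ,BaKa}. As these are recent preprints, we keep $\kappa$ visible. All our inequalities hold with the published value $\kappa=C\log n$ of \cite{Klog}. Limit statements and claims of optimality use the universal value, except Corollary \ref{iid}, for which either value suffices.

\medskip\noindent\textbf{(F3)} (\cite[Theorems 1.2 and 1.5]{Kneedle}.) Let $\nu$ be smooth, and let $\eta$ be bounded, measurable and nowhere zero, with $E_\nu\eta=0$. There are a $1$-Lipschitz function $\chi$ and a representation of $\nu$ as a mixture of probability measures $\nu_\omega$ with the following properties. Almost every $\nu_\omega$ has a log-concave density on an interval of a line, $\chi$ is an arclength parameter on this interval, and $E_{\nu_\omega}\eta=0$. In dimension one the statement is trivial.

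\medskip\noindent\textbf{(F4)} Let $e^{-V}$ be a probability density on $\R^d$, with $V$ convex and $C^\infty$, and let $L=\Delta-\nabla V\cdot\nabla$. For $\phi\in C_c^\infty$ and $u\in C^1$,
\[
E[uL\phi]=-E[\nabla u\cdot\nabla\phi],\qquad
E(L\phi)^2=E\|\nabla^2\phi\|_{HS}^2+E\,\nabla^2V(\nabla\phi,\nabla\phi).
\]
The functions $L\phi$ are dense among the centered functions of $L^2(e^{-V})$; see \cite{CFM,BK}.

\medskip\noindent\textbf{(F5)} If $Y$ is isotropic and log-concave in $\R^d$ with $d\ge3$, then $E|Y|^{-2}\le C/d$. For large $d$ this follows by integrating Paouris' bound $P(|Y|\le\varepsilon\sqrt d)\le\varepsilon^{c\sqrt d}$, valid for $0<\varepsilon<c$ \cite{Pa}. For the remaining $d$ it follows from (F1).

\subsection{Examples}

\begin{ex}[Moving averages]
Let $X_i=\sum_{l=0}^d\alpha_l\xi_{i+l}$ with $\alpha_0\ne0$, where the $\xi_j$ are independent with log-concave densities. Tilting keeps the $\xi_j$ independent. The tilted correlation matrix is therefore banded, and $\lambda(a)\le2d+1$ at every level.
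\end{ex}

\begin{ex}[Weibull type tails with a convex interaction]\label{exW}
Let $P$ have density proportional to $e^{-V}$, where
\begin{equation}\label{model}
V(x)=\sum_ig(x_i)+H(x),\qquad g(x)=(1+x^2)^{\gamma/2},\quad\gamma>1,
\end{equation}
and $H$ is convex and $C^2$, with $\partial_{ii}H\le\beta$ for all $i$. Here $g''(x)\asymp(1+|x|)^{\gamma-2}$. Under $\Pi^a$, the Cram\'er--Rao and Brascamp--Lieb \cite{BL} inequalities read
\begin{equation}\label{CRBL}
(E\nabla^2V)^{-1}\preceq\Cov X\preceq E\big[(\nabla^2V)^{-1}\big].
\end{equation}
They give $\Cov X\preceq\diag(E[1/g''(X_i)])$ and $\Cov X_B\succeq\diag(Eg''(X_i)+k\beta)^{-1}$ for $|B|\le k$.

Suppose $\gamma\ge2$. Then the variances are bounded, and by (F1) so are the centered moments of each order. Thus $E[g''(X_i)^{\pm1}]\le C_\gamma(1+|EX_i|)^{\pm(\gamma-2)}$. For disjoint blocks of size at most $k$ we get $\lambda(a,\mathcal B)\le C(\gamma,\beta,k)$, for all $n$ and $a$.
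\end{ex}

\section{Integration by parts against bounded functions}

The variation norm involves test functions whose derivatives are not controlled. We need to remove such derivatives at a cost which does not depend on $n$.

Let $C_b^1$ be the class of bounded $C^1$ functions with bounded gradient. For a law $\nu$ on $\R^n$ put
\[
N_\nu(u)^2=E_\nu u^2+\kappa E_\nu|\nabla u|^2 .
\]
For a vector field $w$, put $N_\nu(w)^2=\sum_iN_\nu(w_i)^2$. Let $Z$ have law $\nu$. We say that a linear map $A:\R^n\to\R^d$ is \emph{$M$-regular for $\nu$} if
\begin{equation}\label{reg}
\big|E[(\partial_lf)(AZ)\,u(Z)]\big|\le M\|f\|_\infty N_\nu(u)
\end{equation}
for all $l\le d$, $f\in C_c^\infty(\R^d)$ and $u\in C_b^1(\R^n)$. The next two lemmas are proved in the Appendix.

\begin{lem}\label{Lblock}
Let $\nu$ be smooth, with support an affine subspace. If $\Cov Z\preceq KI_n$ and $\Cov(AZ)\succeq K^{-1}I_d$, then $A$ is $M$-regular for $\nu$, with $M$ depending only on $d$ and $K$.
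\end{lem}

Under exchangeability the dependence on $d$ disappears.

\begin{lem}\label{Lexch}
Let $\nu$ be smooth and exchangeable, with support $\R^n$ or a hyperplane $\{\sum x_i=\mathrm{const}\}$. Assume that $\Var(Z_1-Z_2)\ge K^{-1}$. Let $|B|\le n-3$ and $\beta\in\R$. Then $Ax=(x_i+\beta\sum_{j=1}^nx_j)_{i\in B}$ is $M$-regular for $\nu$, with $M$ depending only on $K$.
\end{lem}

\section{The conditional law as a function of the level}

In this section $Z$ has an isotropic law $\mu$ with density $e^{-V}$ on $\R^n$. The function $V$ is convex and $C^\infty$, with bounded Hessian. Since $\nabla V$ grows at most linearly, (F1) justifies the differentiations under the integral sign below. The bound on the Hessian enters no estimate.

Fix a unit vector $e$ and write $x=se+y$ with $y\perp e$. Let $S=e\cdot Z$, and let $e^{-W}$ be its density. Denote by $\mu_s$ the law of $Z$ given $(S=s)$, by $E_s$ the corresponding expectation, and put $b(s)=E_sy$.

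\begin{lem}\label{Lslice}
There is a universal $\delta>0$ such that $\int_{-\delta}^{\delta}W''\le C$ and, for $|s|\le\delta$ and unit vectors $\xi\perp e$,
\[
e^{-W(s)}\ge c,\qquad c\le\Var_{\mu_s}(\xi\cdot Z)\le C,\qquad |b'(s)|\le C .
\]
\end{lem}

This lemma is also proved in the Appendix. Below, $A\nu$ is the image of $\nu$ under $A$.

\begin{prop}\label{P}
Let $A_1,\dots,A_m$ be linear maps from $\R^n$ to spaces of dimension at most $k$, with $\sum_j|A_jx|^2\le\lambda|x|^2$ for all $x$. Assume that each $A_j$ is $M$-regular for $\mu$ and for all $\mu_s$ with $|s|\le\delta$. Let $Q$ be either $\mu_0$ or the probability measure proportional to $e^{-\tau S}\mathbf 1_{\{S>0\}}\mu$, where $\tau\ge0$. Then
\[
\sum_j\|A_jQ-A_j\mu\|^2\le C\kappa M^2k\lambda .
\]
\end{prop}

\begin{proof}
Put $D=M\sqrt{k\lambda}$. Let $F(x)=\sum_jf_j(A_jx)$, where $f_j\in C_c^\infty$ and $\sum_j\|f_j\|_\infty^2\le1$. By duality it suffices to prove
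\begin{equation}\label{goal}
|E_QF-E_\mu F|\le C\sqrt\kappa\,D .
\end{equation}

\textbf{Step 1: Derivatives along vector fields.} Let $\nu$ be $\mu$, or $\mu_s$ with $|s|\le\delta$, and let $w$ be a $C_b^1$ vector field. Apply \eqref{reg} to each coordinate of each $A_jw$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{field}
|E_\nu[\nabla F\cdot w]|\le M\sqrt k\,\Big(\sum_jN_\nu(A_jw)^2\Big)^{1/2}\le D\,N_\nu(w).
\end{equation}
In the last step we applied the hypothesis on the $A_j$ to $w$ and to its partial derivatives.

\textbf{Step 2: Fluctuations under $\mu$.} Let $\phi\in C_c^\infty(\R^n)$. By (F4) and isotropy,
\[
E_\mu\|\nabla^2\phi\|_{HS}^2\le\|L\phi\|_2^2,\qquad
|E_\mu\nabla\phi|=|E_\mu[ZL\phi]|\le\|L\phi\|_2 .
\]
With (F2) this yields $N_\mu(\nabla\phi)^2\le3\kappa\|L\phi\|_2^2$. By \eqref{field}, $|E_\mu[FL\phi]|\le\sqrt{3\kappa}\,D\|L\phi\|_2$. The density statement in (F4) now gives
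\begin{equation}\label{var}
\Var_\mu F\le3\kappa D^2 .
\end{equation}

\textbf{Step 3: Moving the hyperplane.} The bound \eqref{var} says nothing about a single hyperplane, so we differentiate $\Psi(s)=E_sF$. Fix $|s|\le\delta$ and put $h=\partial_sV-E_s\partial_sV$. Then
\[
\Psi'(s)=E_s\partial_sF-E_s[Fh],\qquad b'(s)=-E_s[yh],\qquad
W''(s)=E_s\partial_s^2V-E_sh^2 .
\]
Let $L_s$ be the operator of (F4) for $\mu_s$, acting on the variable $y$. For $\phi\in C_c^\infty(e^\perp)$ put $w=e+\nabla\phi(y)$. Expanding the square and using (F4),
\begin{align*}
E_s(h-L_s\phi)^2
&=E_sh^2+2E_s[\nabla_y\partial_sV\cdot\nabla\phi]
+E_s\nabla^2V(\nabla\phi,\nabla\phi)+E_s\|\nabla^2\phi\|_{HS}^2\\
&=-W''(s)+E_s\nabla^2V(w,w)+E_s\|\nabla^2\phi\|_{HS}^2 .
\end{align*}
Choose $\phi_i$ with $L_s\phi_i\to h$ in $L^2(\mu_s)$, and let $w^{(i)}=e+\nabla\phi_i$. Since $V$ is convex,
\[
\limsup_iE_s\|\nabla^2\phi_i\|_{HS}^2\le W''(s).
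\]
Moreover $E_s\nabla\phi_i=-E_s[yL_s\phi_i]\to b'(s)$. By Lemma \ref{Lslice} and (F2),
\[
\limsup_iN_{\mu_s}(w^{(i)})^2\le C\kappa\,(1+W''(s)).
\]
On the other hand, $E_s[\nabla F\cdot w^{(i)}]=E_s\partial_sF-E_s[FL_s\phi_i]\to\Psi'(s)$. Hence \eqref{field} gives $|\Psi'(s)|\le C\sqrt\kappa\,D\sqrt{1+W''(s)}$. Integrating, and using $\int_{-\delta}^\delta W''\le C$, we obtain
\begin{equation}\label{osc}
|\Psi(s)-\Psi(s')|\le C\sqrt\kappa\,D\qquad(|s|,|s'|\le\delta).
\end{equation}

\textbf{Step 4: Conclusion.} We have $\mu(0<S\le\delta)\ge c$. By \eqref{var}, $E_\mu[F\mid0<S\le\delta]$ is within $C\sqrt\kappa\,D$ of $E_\mu F$. It is also an average of $\Psi$ over $(0,\delta]$. So \eqref{osc} yields
\[
\sup_{|s|\le\delta}|\Psi(s)-E_\mu F|\le C\sqrt\kappa\,D,
\]
which proves \eqref{goal} for $Q=\mu_0$.

In the other case $dQ/d\mu$ is a function of $S$ which is non-increasing on $(0,\infty)$. On $\{S>\delta\}$ it is therefore at most $1/\mu(0<S\le\delta)\le C$. Consequently
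\[
|E_QF-E_\mu F|\le\sup_{|s|\le\delta}|\Psi(s)-E_\mu F|+CE_\mu|F-E_\mu F|,
\]
and \eqref{goal} follows from \eqref{var}.
\end{proof}

\section{Conditional principles at arbitrary levels}

\subsection{Approximation in variation norm}

\begin{thm}\label{T1}
Let $P$ have a log-concave density on $\R^n$, and let $a$ and $Q_a$ be as in Section 2. For every family $\mathcal B=(B_1,\dots,B_m)$ of blocks of size at most $k$,
\[
\sum_{j=1}^m\|Q_a-\Pi^a\|_{B_j}^2\le C(k)\,\kappa\,\lambda(a,\mathcal B),
\]
where $C(k)$ depends only on $k$. In particular \eqref{main} holds.
\end{thm}

\begin{proof}
Let $X$ have law $\Pi^a$ and covariance $\Sigma$, and let $\mu$ be the law of $Z=\Sigma^{-1/2}(X-EX)$. The standardized sum is $S=e\cdot Z$ for a unit vector $e$. Since $dP/d\Pi^a$ is proportional to $e^{-tS_n}$, the measure $Q_a$ becomes, in these coordinates, a measure $Q$ of the form considered in Proposition \ref{P}. Define $A_j$ by
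\[
A_jZ=(\Cov X_{B_j})^{-1/2}(X_{B_j}-EX_{B_j}).
\]
Then $A_jA_j^T=I$. With $\lambda=\lambda(a,\mathcal B)$, \eqref{lambda} states that $|\sum_jA_j^T\theta_j|^2\le\lambda\sum_j|\theta_j|^2$. By transposition, $\sum_j|A_jx|^2\le\lambda|x|^2$.

\textbf{Step 1.} Suppose that $\mu$ is as in Section 4. At most $4\lambda$ indices satisfy $|A_je|>1/2$, and they contribute at most $16\lambda$ to the sum. For any other index and $|s|\le\delta$, Lemma \ref{Lslice} gives
\[
\Var_{\mu_s}(\theta\cdot A_jZ)\ge c\big(|A_j^T\theta|^2-(\theta\cdot A_je)^2\big)\ge\tfrac34c\,|\theta|^2 .
\]
It also gives $\Cov\mu_s\preceq CI$. By Lemma \ref{Lblock} these $A_j$ are $M$-regular for $\mu$ and for the $\mu_s$, with $M$ depending only on $k$. Proposition \ref{P} proves the claim.

\textbf{Step 2.} In general, keep $e$, $\tau$ and the $A_j$ fixed. Replace $\mu$ by the law $\mu^\varepsilon$ of $(Z+\varepsilon G)/\sqrt{1+\varepsilon^2}$, with $G$ an independent standard normal vector. This law is isotropic and log-concave. Its potential is $C^\infty$ with Hessian at most $(1+\varepsilon^{-2})I$, so Step 1 applies to it.

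As $\varepsilon\to0$, the density of $\mu^\varepsilon$ converges to that of $\mu$ off the boundary of the support of $\mu$. This boundary is negligible in $\R^n$. It is also negligible in $e^\perp$, which meets the interior of the support. By (F1) and dominated convergence, $\mu^\varepsilon\to\mu$ in variation norm, and the corresponding measures $Q^\varepsilon$ converge to $Q$ in variation norm. The inequality passes to the limit.
\end{proof}

\begin{rem}
Without symmetry, some summands may be exceptional: consider independent normal variables, one of which carries almost all the variance. If $P$ is invariant under the cyclic shift, take $\lfloor n/k\rfloor$ consecutive blocks of length $k$; all terms of the sum are then equal. For instance, in Example \ref{exW} with $\gamma\ge2$ and $H$ cyclically invariant,
\[
\sup_a\|Q_a-\Pi^a\|_{[k]}\le C(\gamma,\beta,k)\sqrt{\kappa/n}.
\]
\end{rem}

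\subsection{Exchangeable summands}

Let $P$ be exchangeable, and let $r(a)$ be the correlation of $X_1$ and $X_2$ under $\Pi^a$. Then
\[
\lambda(a)=\max\{1-r(a),\,1+(n-1)r(a)\},\qquad nr(a)\le\lambda(a)\le2+n|r(a)|.
\]

\begin{thm}\label{T2}
Let $P$ have an exchangeable log-concave density on $\R^n$, and let $a$ and $Q_a$ be as in Section 2. For $1\le k\le n$,
\begin{align}
\|Q_a-\Pi^a\|_{[k]}&\le Ck\sqrt{\kappa\lambda(a)/n},\label{up}\\
\|P_a-\Pi^a\|_{[k]}&\ge c\,r(a)^2-C\sqrt{\kappa/n}.\label{low}
\end{align}
Consequently, for any sequence of such laws with $n\to\infty$, any admissible levels $a_n$ and any fixed $k$,
\[
\|P_{a_n}-\Pi^{a_n}\|_{[k]}\to0\qquad\text{if and only if}\qquad r(a_n)\to0 .
\]
\end{thm}

\begin{proof}
Write $\lambda=\lambda(a)$, $r=r(a)$ and $\sigma^2=\Var_{\Pi^a}X_1$. The vector $Z$ of the previous proof is exchangeable, and $e=(1,\dots,1)/\sqrt n$. For some $\beta\in\R$,
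\begin{equation}\label{XZ}
\frac{X_i-a}{\sigma\sqrt{1-r}}=Z_i+\beta\sum_{j=1}^nZ_j\qquad(1\le i\le n).
\end{equation}
The linear map on the right has squared norm $\lambda/(1-r)$.

In proving \eqref{up} we may assume $k\sqrt{\lambda/n}<1/2$. Then $k\le n-3$ and $r<1/4$. Take $m=\lfloor n/k\rfloor\ge n/(2k)$ disjoint blocks $B_j$ of size $k$, and let $A_jZ$ consist of the coordinates \eqref{XZ} with $i\in B_j$. We have $\sum_j|A_jx|^2\le\frac43\lambda|x|^2$.

The smoothing in Step 2 above preserves exchangeability, so we may assume that $\mu$ is as in Section 4. By Lemmas \ref{Lslice} and \ref{Lexch}, the $A_j$ are $M$-regular for $\mu$ and for the $\mu_s$ with $|s|\le\delta$, with $M$ universal. Proposition \ref{P} gives $m\|Q_a-\Pi^a\|_{[k]}^2\le C\kappa k\lambda$, which is \eqref{up}.

Next apply \eqref{up} to the law of $Z$, at level $0$ and with $k=1$. Conditioning on $(\sum Z_j=0)$ changes the law of $Z_1$ by at most $C\sqrt{\kappa/n}$. On this hyperplane, $(X_1-a)/\sigma=\sqrt{1-r}\,Z_1$ by \eqref{XZ}. Let $\nu$ and $\nu'$ be the laws of $(X_1-a)/\sigma$ and of $\sqrt{1-r}\,Z_1$ under $\Pi^a$. The triangle inequality gives
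\[
\|\nu-\nu'\|\le\|P_a-\Pi^a\|_{[k]}+C\sqrt{\kappa/n}.
\]
Both laws have bounded fourth moments, by (F1) and $1-r\le2$. By the Cauchy--Schwarz inequality,
\[
|r|=\Big|\int x^2\,d(\nu-\nu')\Big|\le C\|\nu-\nu'\|^{1/2}.
\]
This proves \eqref{low}. The last assertion follows from \eqref{up} and \eqref{low}.
\end{proof}

\subsection{Differences between dependent and independent summands}

The next result shows that \eqref{main} and \eqref{up} are optimal up to constants, for every order of magnitude of $\lambda$. With $\ell=1$ it shows that the range $k=o(n)$ of the i.i.d.\ case shrinks to $k=o(\sqrt n)$.

\begin{prop}
For $n\ge2$ and $1\le\ell\le n$ there is an exchangeable log-concave density on $\R^n$ such that, for all $a\in\R$ and $1\le k\le n$,
\[
\tfrac34\ell\le\lambda(a)\le6\ell,\qquad
\|P_a-\Pi^a\|_{[k]}\ge c\min\{1,k\sqrt{\ell/n}\}.
\]
\end{prop}

\begin{proof}
Let $U_1,\dots,U_n$ be uniform on $[-1,1]$, with average $\bar U$, and let $G$ be standard normal, all independent. Put $\varepsilon=\sqrt{\ell/n}$ and $X_i=U_i-\bar U+\varepsilon G$. Then $S_n=n\varepsilon G$. Hence $\Pi^a$ is the law of $(a+U_i-\bar U+\varepsilon G)_i$, and $P_a$ is the law of $(a+U_i-\bar U)_i$. The tilted covariance has eigenvalues $1/3$ and $\ell$, and its diagonal entries lie in $[1/6,4/3]$. This gives the bounds on $\lambda(a)$.

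The distance is non-decreasing in $k$. Replacing $k$ by $\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$ if necessary, we may assume $k\varepsilon\le1$. For $z\ge1$ let
\[
\mathcal E=\Big\{\max_{i\le k}X_i>a+1+z\varepsilon\Big\}.
\]

Put $T=-n^{-1}\sum_{i\ge2}U_i$. From $Ee^{\theta U_1}\le e^{\theta^2/6}$ and $n\varepsilon^2\ge1$ we get $P(T>y\varepsilon)\le e^{-3y^2/2}$ for $y>0$. The variable $(1-1/n)U_1$ is at most $1$ and has density at most $1$. Therefore
\[
P_a(\mathcal E)\le kE(T-z\varepsilon)_+\le k\varepsilon e^{-3z^2/2}.
\]

Under $\Pi^a$ consider the independent events $\{G>z+2\}$, $\{\max_{i\le k}U_i>1-\varepsilon\}$ and $\{\sum_{i>k}U_i\le0\}$. The third gives $\bar U\le k/n\le\varepsilon$, so together they imply $\mathcal E$. The second has probability $1-(1-\varepsilon/2)^k\ge k\varepsilon/4$. Thus
\[
\Pi^a(\mathcal E)\ge\tfrac18k\varepsilon\,P(G>z+2).
\]
For a large universal $z$ this exceeds $2k\varepsilon e^{-3z^2/2}$, and the claim follows.
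\end{proof}

Theorem \ref{T2} also identifies the exact admissible growth of $a_n$ when there is a restriction.

\begin{ex}
In \eqref{model} take $1<\gamma<2$ and $H(x)=\frac12\sum_i(x_i-\bar x)^2$. For $a_n\to\infty$ and fixed $k$,
\[
\|P_{a_n}-\Pi^{a_n}\|_{[k]}\to0\qquad\text{if and only if}\qquad a_n=o\big(n^{1/(2-\gamma)}\big).
\]

To see this, work under $\Pi^a$ with $a\ge1$, and let constants depend on $\gamma$. Put $v=\frac12\Var(X_1-X_2)$, $\bar v=\Var(S_n/n)$ and $e=(1,\dots,1)/\sqrt n$. We have $\nabla^2V=D+I-ee^T$, where $D=\diag(g''(x_i))$ is positive and bounded. If $\xi=\alpha e+\xi'$ with $\xi'\perp e$, then $\alpha^2e^TDe\le2\xi^TD\xi+C|\xi'|^2$. So $\nabla^2V$ dominates both $I-ee^T$ and $c(e^TDe)ee^T$. By \eqref{CRBL} and Jensen's inequality,
\[
c\le v\le1,\qquad\frac1{Eg''(X_1)}\le n\bar v\le CE\frac1{g''(X_1)}\le C(a+\sigma)^{2-\gamma},
\]
where $\sigma^2=\Var X_1\le1+\bar v$. It follows that $\sigma^2\le Ca$. Chebyshev's inequality then gives $Eg''(X_1)\le Ca^{\gamma-2}+C/a\le Ca^{\gamma-2}$. Hence $\bar v\asymp a^{2-\gamma}/n$. Finally,
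\[
r(a)=\frac{\bar v-v/n}{\bar v+(1-1/n)v}
\]
tends to $0$ exactly when $\bar v$ does.
\end{ex}

\subsection{Independent summands with a perturbed density}\label{secindep}

The densities of \cite{BC} satisfy the hypotheses of the following corollary. Indeed, in their class $g$ is convex near infinity, and $|q(x)|\le(xg'(x))^{-1/2}$ for large $x$.

\begin{cor}\label{iid}
Let the $X_i$ be i.i.d.\ with a bounded density $p$ on $\R_+$. Assume that $p=e^{-g+q}$ near infinity, where $g$ is convex, $g(x)/x\to\infty$ and $q(x)\to0$. Then, for fixed $k$ and every sequence $a_n\to\infty$, we have $\|Q_{a_n}-\Pi^{a_n}\|_{[k]}\to0$ under either conditioning.
\end{cor}

\begin{proof}
Write $a=a_n$. Let $\pi=e^{tx}p/\Phi(t)$, with $\Phi(t)=Ee^{tX_1}$, be the tilted density with mean $a$. Then $\Pi^a=\pi^{\otimes n}$ and $t\to\infty$. Constants $c,C$ may depend on $k$. We fix a small $\varepsilon>0$ and then take $n$ large.

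\textbf{Step 1: A log-concave component.} Choose $x_0>0$ so that, on $[x_0,\infty)$, $p=e^{-g+q}$ with $g$ convex and increasing and $|q|\le\varepsilon$. Put $p_0=e^{-g-\varepsilon}\mathbf 1_{[x_0,\infty)}\le p$. Write
\[
\pi=(1-\alpha)\pi_0+\alpha\pi_1,\qquad(1-\alpha)\pi_0=e^{tx}p_0/\Phi(t),
\]
with probability densities $\pi_0,\pi_1$. Let $m_0$ and $\sigma^2$ be the mean and variance of the log-concave density $\pi_0$. Its mean and its modes tend to infinity.

On $[x_0,\infty)$ we have $\alpha\pi_1\le(e^{2\varepsilon}-1)\pi_0$. For $0\le x\le x_0$ and $y\in[x_0+1,x_0+2]$ we have $|x-m_0|\le2|y-m_0|$ and $\pi(x)\le Ke^{-t}\pi_0(y)$, with $K$ independent of $n$. Integrating in $x$ and $y$, and using (F1), we get
\begin{equation}\label{defect}
\alpha\int\Big(1+\frac{(x-m_0)^2}{\sigma^2}\Big)\pi_1(x)\,dx\le C\varepsilon,\qquad\sup\pi\le\frac C\sigma .
\end{equation}
At a mode $y$ of $\pi_0$, the monotonicity of $g$ gives $\pi_0(y-u)\ge\pi_0(y)/3$ for $0\le u\le1/t$. So $\sup\pi_0\le3t$, and $t\sigma\ge c$.

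\textbf{Step 2: Marking.} Generate $\pi^{\otimes n}$ by marking each index independently with probability $\alpha$, then drawing the marked variables from $\pi_1$ and the others from $\pi_0$. Let $\omega$ record the marked indices and the values of their variables. Let $N$ be the number of unmarked indices. Call $\omega$ \emph{good} if $N\ge n/2$, no index in $[k]$ is marked, and
\[
|E[S_n\mid\omega]-na|\le c_1\sigma\sqrt n/4,
\]
with $c_1$ from (F1). By \eqref{defect}, $\alpha\le C\varepsilon$ and $\Var E[S_n\mid\omega]\le C\varepsilon n\sigma^2$. So $\omega$ is good with probability at least $1-C\varepsilon$.

Let $\zeta$ be the Dirac mass at $na$ for the point condition. For exceedance, let it have density $te^{-t(s-na)}$ on $(na,\infty)$. The conditional probability of an event is proportional to its \emph{weight}, the $\zeta$-integral of the density of $S_n$ restricted to that event.

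If $N\ge n/2$, the density of $S_n$ given $\omega$ is at most $C/(\sigma\sqrt n)$, by (F1). If $\omega$ is good, it is at least $c/(\sigma\sqrt n)$ on $[na,na+c_1\sigma\sqrt n/4]$. This interval has $\zeta$-measure at least $1/2$, because $t\sigma\ge c$. So the good $\omega$ have weight at least $c/(\sigma\sqrt n)$, and the other $\omega$ with $N\ge n/2$ have weight at most $C\varepsilon/(\sigma\sqrt n)$.

If $N<n/2$, more than $n/2-1$ of the indices $2,\dots,n$ are marked. This event has probability $O(1/n)$ and does not involve $X_1$. By \eqref{defect} its weight is $O(1/(n\sigma))$. Altogether, $\omega$ is good with conditional probability at least $1-C\varepsilon-o(1)$.

\textbf{Step 3: Use of Theorem \ref{T2}.} Given a good $\omega$ and the conditioning event, the unmarked variables form an i.i.d.\ sample from the normalized $p_0$, conditioned on its average being equal to, or larger than,
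\[
a'=m_0+\frac{na-E[S_n\mid\omega]}N=m_0+O(\sigma/\sqrt n).
\]
Consider the density proportional to $e^{\theta(x-m_0)/\sigma}\pi_0(x)$. By (F1), for $|\theta|\le c_1/2$ it has variance at least $c\sigma^2$ and lies within $C|\theta|$ of $\pi_0$. Its mean therefore equals $a'$ for some $\theta=O(n^{-1/2})$. The total tilting parameter $t+\theta/\sigma$ is positive, since $t\sigma\ge c$.

Now \eqref{up}, with $\lambda=1$, shows that the law of $X_{[k]}$ given $\omega$ and the conditioning event is within $C\sqrt{\kappa/n}$ of $\pi_0^{\otimes k}$. Since $\|\pi_0^{\otimes k}-\pi^{\otimes k}\|\le2k\alpha$, we obtain $\limsup_n\|Q_{a_n}-\Pi^{a_n}\|_{[k]}\le C\varepsilon$. Let $\varepsilon\to0$.
\end{proof}

\section{Appendix}

Lemmas \ref{Lblock} and \ref{Lexch} rest on a one-dimensional inequality, which is carried to higher dimension by needles.

\begin{lem}\label{L1}
Let $R$ have a log-concave density on $\R$, with variance $\sigma^2$ and $1/3\le P(R<0)\le2/3$. If $f\in C_c^1(\R)$ satisfies $|f(r)|\le|r|$ and $u\in C_b^1(\R)$, then
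\[
|E[f'(R)u(R)]|\le C\big(\|u(R)\|_2+\sigma\|u'(R)\|_2\big).
\]
\end{lem}

\begin{proof}
The statement is invariant under scaling, so let $\sigma=1$. Chebyshev's inequality gives $(ER)^2\le3$, hence $ER^2\le4$. The density $\rho$ of $R$ is bounded by $C$ and monotone on each side of some point $r_*$. Put $v(r)=|r||u(r)|$. Integrate by parts, first on $\R$ and then on each side of $r_*$:
\[
|E[f'(R)u(R)]|\le E|Ru'(R)|+\int v\,|d\rho|,\qquad
\int v\,|d\rho|\le Cv(r_*)+E|v'(R)| .
\]
By (F1) the interval $J=\{\rho\ge c_1\}$ has length at least $2c_1$, and its closure contains $r_*$. Thus
\[
v(r_*)\le\frac1{|J|}\int_Jv+\int_J|v'|\le CE\big[v(R)+|v'(R)|\big].
\]
All terms are bounded by $CE[(1+|R|)(|u(R)|+|u'(R)|)]$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{lem}\label{L2}
Let $\nu$ be smooth, and let $R$ be an affine function with variance $\sigma^2>0$ under $\nu$. If $f\in C_c^1(\R)$ satisfies $|f(r)|\le1+|r-E_\nu R|/\sigma$ and $u\in C_b^1(\R^n)$, then
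\[
|E_\nu[f'(R)u]|\le\frac C\sigma\Big(\|u\|_{L^2(\nu)}+\sqrt{\kappa\|\Cov\nu\|_{op}}\;\|\nabla u\|_{L^2(\nu)}\Big).
\]
\end{lem}

\begin{proof}
We may assume $E_\nu R=0$ and $\sigma=1$. Define $r_1<r_2$ by $\nu(R<r_i)=i/3$. Then $|r_i|\le\sqrt3$, and $r_2-r_1\ge c$ by (F1). Hence $(r-r_1)^2+(r-r_2)^2\ge c(1+|r|)^2$. It follows that $f=f_1+f_2$, where
\[
f_i(r)=\frac{(r-r_i)^2f(r)}{(r-r_1)^2+(r-r_2)^2},\qquad|f_i(r)|\le C|r-r_i| .
\]

We use a different needle decomposition for each piece. Fix $i$ and apply (F3) to $\eta=\mathbf 1_{\{R<r_i\}}-i/3$. On almost every needle $\nu_\omega(R<r_i)=i/3$, so $R$ is a non-constant affine function of arclength there. Let $\sigma_\omega$ and $\ell_\omega$ be the standard deviations of $R$ and of $\chi$ under $\nu_\omega$. Along the needle, $\sigma_\omega|du/dR|\le\ell_\omega|\nabla u|$. Lemma \ref{L1}, applied to $R-r_i$, gives
\[
|E_{\nu_\omega}[f_i'(R)u]|\le C\big(\|u\|_{L^2(\nu_\omega)}+\ell_\omega\|\nabla u\|_{L^2(\nu_\omega)}\big).
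\]
The average of $\ell_\omega^2$ is at most $\Var_\nu\chi$, which is at most $\kappa\|\Cov\nu\|_{op}$ by (F2). Integrate in $\omega$, apply the Cauchy--Schwarz inequality, and add the two pieces.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lblock}]
Constants may depend on $d$ and $K$. Let $Y=\Cov(AZ)^{-1/2}A(Z-EZ)$, with density $\rho$. In the variable $Y$, the derivative in \eqref{reg} is taken along a vector of norm at most $\sqrt K$. It is enough to show that
\begin{equation}\label{radial}
|E[(Y-z)\cdot\nabla f(Y)\,u(Z)]|\le C\|f\|_\infty N_\nu(u)\qquad(|z|\le c_d/2).
\end{equation}
Indeed, subtracting the case $z=0$ then bounds $E[z\cdot\nabla f(Y)\,u(Z)]$ in every direction.

Write $Y=z+R\Theta$ with $R>0$ and $|\Theta|=1$, and let $\nu_\theta$ be the law of $Z$ given $(\Theta=\theta)$. It is carried by the relatively open half-space $\{Y\in z+(0,\infty)\theta\}$, on which $R=\theta\cdot(Y-z)$ is affine. Its density is proportional to $R^{d-1}$ times that of $\nu$, so $\nu_\theta$ is smooth.

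By (F1), $\int_0^\infty r^{d-1}\rho(z+r\theta)\,dr\ge c$, and the density of $R$ under $\nu_\theta$ is at most $Cr^{d-1}e^{-cr}$. Hence
\begin{equation}\label{Rmom}
\Var_{\nu_\theta}R\ge c,\qquad E_{\nu_\theta}R^2\le C .
\end{equation}

We claim that $\|\Cov\nu_\theta\|_{op}\le C$. For a unit vector $\xi$, linear regression gives $\xi\cdot(Z-EZ)=\alpha\cdot Y+\beta T$ with $|\alpha|^2+\beta^2\le K$. Here $(Y,T)$ is isotropic and log-concave in $\R^{d+1}$, and $T$ is omitted if the residual vanishes. By (F1) in dimension $d+1$, the density of $(R,T)$ under $\nu_\theta$ at $(r,t)$ is at most $Cr^{d-1}e^{-c(r+|t|)}$. So $E_{\nu_\theta}(\xi\cdot(Z-EZ))^2\le C$, which proves the claim.

Put $f_\theta(r)=f(z+r\theta)$. On $\{\Theta=\theta\}$,
\[
(Y-z)\cdot\nabla f(Y)=(rf_\theta)'(R)-f_\theta(R).
\]
By \eqref{Rmom}, Lemma \ref{L2} applies to $rf_\theta(r)/(C\|f\|_\infty)$. It bounds the conditional version of the left side of \eqref{radial} by $C\|f\|_\infty N_{\nu_\theta}(u)$. Averaging over $\theta$ gives \eqref{radial}.
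\end{proof}

\begin{proof}[Proof of Lemma \ref{Lexch}]
Fix $l\in B$ and let $J=\{l\}\cup B^c$. Let $\Gamma$ be the orthogonal projection on the vectors which vanish off $J$ and have zero sum. Its rank is $d=|J|-1\ge3$. Let $\mathcal G$ be the $\sigma$-field generated by $Z-\Gamma Z$.

The law of $Z$ given $\mathcal G$ is smooth and invariant under permutations of $J$. So $\Gamma Z$ has conditional mean $0$ and conditional covariance $\sigma^2\Gamma$, where $\sigma^2=E[|\Gamma Z|^2\mid\mathcal G]/d$. The coordinates of $AZ$ other than the one indexed by $l$ are $\mathcal G$-measurable. That coordinate has conditional variance $\sigma^2(1-1/|J|)$. Lemma \ref{L2} gives
\[
\big|E[(\partial_lf)(AZ)u\mid\mathcal G]\big|\le C\|f\|_\infty\Big(\sigma^{-1}E[u^2\mid\mathcal G]^{1/2}+\sqrt\kappa\,E[|\nabla u|^2\mid\mathcal G]^{1/2}\Big).
\]
Unconditionally, $\Gamma Z$ is centered and log-concave, with covariance $\frac12\Var(Z_1-Z_2)\Gamma$. By Jensen's inequality and (F5),
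\[
E\sigma^{-2}\le d\,E|\Gamma Z|^{-2}\le CK .
\]
Take expectations and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lslice}]
Take $\delta=\frac12\min(c_1,c_2)$, with the constants of (F1). The convex function $W$ satisfies $|W|\le C$ on $[-2\delta,2\delta]$. Hence $|W'|\le C$ on $[-\delta,\delta]$, and $\int_{-\delta}^\delta W''\le C$.

Let $\rho=e^{-U}$ be the density of the isotropic pair $(S,\xi\cdot Z)$, and let $|s|\le\delta$. The density of $\xi\cdot Z$ under $\mu_s$ is $e^{W(s)}\rho(s,r)\le Ce^{-c|r|}$. This gives both bounds on the variance.

By convexity of $U$ and (F1),
\[
\pm\delta\,\partial_sU(s,r)-r\,\partial_rU(s,r)\le U(s\pm\delta,0)-U(s,r)\le C .
\]
Therefore $|\partial_s\rho|\le C(\rho+|r||\partial_r\rho|)$. As $\rho(s,\cdot)$ is unimodal, its variation on $[j,j+1]$ is at most twice its supremum there, hence at most $Ce^{-c|j|}$. It follows that $\int|r||\partial_s\rho(s,r)|\,dr\le C$. Differentiating
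\[
\xi\cdot b(s)=e^{W(s)}\int r\rho(s,r)\,dr
\]
gives $|\xi\cdot b'(s)|\le C$ for every unit vector $\xi\perp e$.
\end{proof}

\end{document}
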